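\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,algorithm,algorithmic,hyperref}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{deff}{Definition}
\theoremstyle{remark}
\newtheorem{rmk}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\MM}{\mathcal{M}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\inn}[1]{\langle #1\rangle}
\newcommand{\Gap}{\mathrm{Gap}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\title{Limits of Representer Theorems for Metric and Preference Learning: Sharp Hardness Thresholds and Algorithms}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Morteza's representer theorem for simultaneous metric and preference learning measures the ideal point $u$ in the learned norm $\|u\|_A$. The finite problem it yields is convex after a change of variables. We determine how far this can be carried over to the classical regularizer $\|u\|_\HH$. If $u$ must lie in the span of the samples, the problem becomes NP-hard to approximate within any constant. If $u$ is free and the trace of $A$ is bounded, there is an exact threshold. Enlarging the bounds on $\tr A$ and $\|u\|_\HH^2$ by factors $\alpha$ and $\beta$ makes the problem tractable when $(\alpha-1)\beta>1$. It stays NP-hard when $(\alpha-1)\beta<1$, even for one user and the Gaussian kernel. The approximation threshold is $2$ for the margin and the golden ratio for weight decay. Both are reached by regularizing with $\|u\|_A$ and adding one coordinate, so no efficient method improves on that regularizer in the worst case unless $\mathrm P=\mathrm{NP}$. We also settle the other Schatten norms, and show that with many users no constant factor is possible for any of them except the operator norm.
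\end{abstract}

\setcounter{tocdepth}{1}
\tableofcontents

\section{Introduction}

Many learning systems see their users only through comparisons: of two items, which one was preferred? The ideal point model explains such data by a point $u$ for each user and a Mahalanobis metric $A$, with items closer to $u$ ranked higher. Learning both objects together was studied in Euclidean space by Xu and Davenport \cite{XD} and by Canal et al.\ \cite{CMVN}.

Morteza \cite{Mor} kernelized this task. His representer theorem says that, under the penalty $\|u\|_A^2$, the problem in a Hilbert space $\HH$ is equivalent to the same problem on the span $V$ of the samples. He also gives an example in which the usual projection argument breaks down, and concludes that the classical penalty $\|u\|_\HH^2$ does not yield such a theorem.

That example leaves room for a better method, and there is reason to want one. The model class first posed in \cite[Section 3]{CMVN} bounds a Schatten norm of $A$ and the ordinary norm of each ideal point. Weight decay on $u$ and on a factor $L$ of $A=L^*L$ is the penalty $\lambda_1\tr A+\lambda_2\|u\|_\HH^2$. Such problems do have finite-dimensional equivalents, since one can restrict to $V+\R u$. The question is whether any reduction, with extra coordinates or by other means, makes them as tractable as Morteza's problem, and if not, how much must be lost. We answer it as follows.

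\begin{itemize}
\item Replacing $\|u\|_A$ by $\|u\|_\HH$ in Morteza's finite problem makes it NP-hard to approximate within every constant (Theorem \ref{thm:span}).
\item For the trace norm we find the exact boundary between tractable and NP-hard approximation, the hyperbola $(\alpha-1)\beta=1$. For weight decay the threshold is $\varphi=(1+\sqrt5)/2$. The lower bounds hold for the Gaussian kernel (Theorem \ref{thm:trace}). The matching algorithms use Morteza's regularizer and one extra coordinate (Theorem \ref{thm:upper}).
\item For Schatten norms with $1<p<\infty$, including the Frobenius norm, there is a polynomial-time approximation scheme but no fully polynomial one (Theorems \ref{thm:nofptas} and \ref{thm:scheme}).
\item With many users, no constant factor is possible for any $p<\infty$ (Theorem \ref{thm:many}). For $p=\infty$ the two regularizers are equivalent (Proposition \ref{prop:op}).
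\end{itemize}

\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|l|c|c|c|}
\hline
 & $p=1$ & $1<p<\infty$ & $p=\infty$\\ \hline
One user, $u\in V$ & no constant & no constant & no constant\\
One user, $u\in\HH$ & threshold $2$ & $1+\delta$, but no FPTAS & convex program\\
Many users, $u_k\in\HH$ & no constant & no constant & convex program\\ \hline
\end{tabular}
\caption{Polynomial-time approximability of the largest margin under bounds on $\|A\|_p$ and $\|u\|_\HH$, assuming $\mathrm P\ne\mathrm{NP}$.}
\end{table}

Section \ref{sec:problem} states the problems and Section \ref{sec:lift} relates the two regularizers. The lower bounds are in Section \ref{sec:lower} and the algorithms in Section \ref{sec:alg}. Sections \ref{sec:related} and \ref{sec:con} discuss earlier work and the scope of the results. Appendix \ref{app:proofs} contains all proofs, and Appendix \ref{app:back} states the standard facts they use.

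\section{Metric and Preference Learning with the Classical Regularizer}
\label{sec:problem}

Let $\HH$ be a real Hilbert space with norm $\|\cdot\|=\|\cdot\|_\HH$. Let $V$ be the span of the items $x_1,\dots,x_m\in\HH$, and let $P$ be the orthogonal projection onto $V$. The data are $n$ comparisons, the $i$-th stating that user $k_i$ prefers item $z_i'$ to item $z_i$. We write $\|A\|_p$ for the Schatten $p$-norm, $q$ for the conjugate exponent, and $\lambda_j(A)$ for the $j$-th largest eigenvalue. The exponent $p$ is always a fixed rational number or $\infty$.

\begin{deff}
A \emph{model} consists of a bounded operator $A\succeq0$ on $\HH$ and an ideal point $u_k\in\HH$ for each user. With $\|x\|_A^2=\inn{Ax,x}$, its \emph{margins} are
\[
\Delta_i=\|z_i-u_{k_i}\|_A^2-\|z_i'-u_{k_i}\|_A^2 ,
\]
and its hinge loss is $\LL=\frac1n\sum_i\max(0,1-\Delta_i)$. The model \emph{fits} if every $\Delta_i\ge1$. We write $\MM_p(T,R)$ for the set of models with $\|A\|_p\le T$ and $\|u_k\|^2\le R$ for all $k$.
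\end{deff}

There is one user unless we say otherwise.

\paragraph{Regularized Problems}
For the hinge loss, the finite problem in \cite[Theorem 5]{Mor} is
\begin{equation}
\inf_{A\succ0\text{ on }V,\ u\in V}\ \LL(A,u)+\lambda\|u\|_A^2 .\tag{F}\label{F}
\end{equation}
The weight decay problem is
\begin{equation}
\inf_{A\succeq0\text{ on }\HH,\ u\in\HH}\ \LL(A,u)+\lambda_1\tr A+\lambda_2\|u\|^2 .\tag{WD}\label{WD}
\end{equation}
The positive parameters $\lambda,\lambda_1,\lambda_2$ are part of the input.

\paragraph{Constrained Problems}
We measure approximation by how much the two norm bounds must be enlarged.

\begin{deff}
For $\alpha,\beta\ge1$, the problem $\Gap_p(\alpha,\beta)$ takes a data set and rationals $T,R>0$, and asks to distinguish two cases:
\begin{itemize}
\item some model in $\MM_p(T,R)$ fits;
\item no model in $\MM_p(\alpha T,\beta R)$ fits.
\end{itemize}
\end{deff}

Margins are linear in $A$. Thus $\Gap_p(\alpha,1)$ is the decision form of approximating, within a factor $\alpha$, the largest value of $\min_i\Delta_i$ on $\MM_p(T,R)$. A lower bound for this problem applies however a solution is represented.

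\begin{rmk}
The operators in \cite{Mor} are bounded below. In infinite dimension no such operator has a finite Schatten $p$-norm for $p<\infty$, so we allow semidefinite ones, as in \cite{CMVN,TCM}. Items are given through their Gram matrix, which we assume can be computed to $N$ bits in time polynomial in $N$ and the input size. The \emph{Gaussian kernel} is $k(s,s')=e^{-\|s-s'\|^2/2}$ on $\R^d$, with rational sample points and $d$ part of the input.
\end{rmk}

\section{Passing Between the Span and the Ambient Space}
\label{sec:lift}

The first lemma is Morteza's projection argument \cite[Proposition 4]{Mor}, written for semidefinite operators. The second goes in the opposite direction.

\begin{lem}[Restriction]\label{lem:restrict}
Let $(A,u)$ be a model and $B=PA|_V$. There is $w\in V$ such that $(B,w)$ has the same margins as $(A,u)$. Moreover, $\|B\|_p\le\|A\|_p$ and $\|w\|_B^2\le\|u\|_A^2\le\|A\|_p\|u\|^2$.
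\end{lem}

\begin{lem}[Lifting]\label{lem:lift}
Let $(B,w)$ be a model on a finite-dimensional space $E\supseteq V$, and let $\omega\perp E$ be a unit vector. For $\theta\in[0,1]$ and $t>0$ put $u=\theta w+t\omega$. There is $A\succeq0$ on $E\oplus\R\omega$ such that $(A,u)$ has the same margins as $(B,w)$ and
\[
\|A\|_p\le\|B\|_p+(1-\theta)^2\,\|w\|_B^2/t^2 .
\]
\end{lem}

\begin{rmk}
Taking $\theta=0$ and $t\to0$ shows that, when $V\neq\HH$, a bound on $\|u\|$ imposes nothing unless $A$ is bounded too.
\end{rmk}

By Lemma \ref{lem:restrict}, Morteza's regularizer gives a relaxation of the margin problem on $\MM_p(T,R)$:
\begin{equation}
\max\Big\{\min_i\Delta_i:\ B\succeq0\text{ on }V,\ w_k\in V,\ \|B\|_p\le T,\ \|w_k\|_B^2\le TR\Big\}.\tag{C}\label{C}
\end{equation}
This is a convex program in $B$ and $b_k=Bw_k$. The margins are linear in these variables, as observed in \cite{XD,CMVN}. By the Schur complement, the conditions on $w_k$ become $\left(\begin{smallmatrix}B&b_k\\ b_k^\top&TR\end{smallmatrix}\right)\succeq0$.

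\begin{prop}\label{prop:op}
Let $\dim\HH=\infty$ and $p=\infty$. For any number of users, the models in $\MM_\infty(T,R)$ and the feasible points of \eqref{C} produce the same set of margin vectors.
\end{prop}

\paragraph{An Illustrative Example}
Let $V=\R^d$, and consider two models with $\tr B=\|w\|_B=1$. In the first, $B=e_1e_1^\top$ and $w=e_1$. This model lies in $\MM_1(1,1)$. In the second, $B=I/d$ and $w=\sqrt d\,e_1$. Suppose $(A,u)$ reproduces the margins of the second model on all pairs of points of $V$. Its restriction must then be $(B,w)$, so $\|u\|_A\ge1$ and $\lambda_1(A)\ge1/\|u\|^2$. By interlacing, $\lambda_2(A),\dots,\lambda_d(A)\ge1/d$. Hence
\[
\tr A\ \ge\ 1-\frac1d+\frac1{\|u\|^2}.
\]
Thus the cost in Lemma \ref{lem:lift} is unavoidable when the spectrum of $B$ is flat, and unnecessary when $B$ has rank one. For $p=1$, program \eqref{C} does not see this difference. The next section shows that no efficient algorithm does.

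\section{Lower Bounds for Metric and Preference Learning}
\label{sec:lower}

All our reductions start from the following problem about polyhedral cones.

\begin{lem}\label{lem:cone}
Fix a rational $\eps\in(0,1)$. Consider lists $g_1,\dots,g_M\in\mathbb Z^d$ with $d\ge2/\eps^2$ and entries bounded in terms of $\eps$, which contain $2e_1\pm e_i$ for every $i\le d$. It is NP-hard to distinguish the following cases.
\begin{itemize}
\item \emph{Yes:} some $\xi\in\{\pm1\}^d$ with $\xi_1=1$ has $\inn{g_j,\xi}\ge1$ for all $j$.
\item \emph{No:} every $y\in\R^d$ with $\inn{g_j,y}\ge0$ for all $j$ has $\|y\|\le\eps\sqrt d\,y_1$.
\end{itemize}
In the No case, every matrix $B\succeq0$ with $g_j^\top Bg_l\ge0$ for all $j,l$ satisfies
\begin{equation}\label{eq:flat}
\lambda_1(B)\le2\eps d\,B_{11},\qquad \tr B\le4d\,B_{11}.
\end{equation}
\end{lem}

\paragraph{Ideal Points in the Span}
We first keep $u\in V$, as in \eqref{F}, and change only the regularizer.

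\begin{thm}\label{thm:span}
Let $\HH=V=\R^d$ and fix $\beta\ge1$. It is NP-hard to distinguish the following cases.
\begin{itemize}
\item Some model with $\operatorname{rank}A=1$, $\tr A=d$ and $\|u\|^2=1/d$ fits.
\item Every model whose margins are all positive has $\|u\|^2>\beta/d$, whatever the size of $A$.
\end{itemize}
Consequently, if $\|u\|_A$ is replaced by $\|u\|_\HH$ in \eqref{F}, the optimal value is NP-hard to approximate within any constant factor.
\end{thm}

\paragraph{The Trace Norm and Weight Decay}
Once $u$ may leave the span, a constant factor becomes possible. Our main theorem gives the limit, and Theorem \ref{thm:upper} shows that it is sharp.

\begin{thm}\label{thm:trace}
The following hold for one user and the Gaussian kernel.
\begin{enumerate}
\item[(a)] $\Gap_1(\alpha,\beta)$ is NP-hard for all constants $\alpha,\beta\ge1$ with $(\alpha-1)\beta<1$. In particular, the largest margin is NP-hard to approximate within any constant factor below $2$.
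\item[(b)] The value of \eqref{WD} is NP-hard to approximate within any constant factor below $\varphi=(1+\sqrt5)/2$.
\end{enumerate}
\end{thm}

\begin{rmk}
Gaussian features of distinct points are linearly independent, so without norm bounds any ranking of the items can be realized. The reduction must therefore obtain all its constraints from those bounds. It uses a tight cluster of items, on which every bounded model is nearly affine, and many distant items, one of which every bounded model must send close to zero. In the No case the cluster forces many small eigenvalues, and the distant items force one large one.
\end{rmk}

\paragraph{Other Schatten Norms and Many Users}
The same construction gives two further bounds.

\begin{thm}\label{thm:nofptas}
Let $1\le p<\infty$. Unless $\mathrm P=\mathrm{NP}$, no algorithm solves $\Gap_p(1+\delta,1)$ for one user and the Gaussian kernel in time polynomial in the input size and $1/\delta$.
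\end{thm}

\begin{thm}\label{thm:many}
Let $1\le p<\infty$, and let the number of users be part of the input. For the Gaussian kernel, $\Gap_p(\alpha,\beta)$ is NP-hard for all constants $\alpha,\beta\ge1$.
\end{thm}

\section{Kernelized Algorithms that Match the Lower Bounds}
\label{sec:alg}

In this section $\HH$ is any infinite-dimensional Hilbert space, and $\omega$ is a unit vector orthogonal to $V$. In an RKHS, one obtains $\omega$ by orthogonalizing a kernel function that lies outside $V$.

\begin{thm}\label{thm:upper}
The following hold for one user.
\begin{enumerate}
\item[(a)] If some model in $\MM_1(T,R)$ fits, then lifting a solution of \eqref{C} gives a fitting model in $\MM_1((1+1/\beta)T,\beta R)$. Hence $\Gap_1(\alpha,\beta)$ is solvable in polynomial time when $(\alpha-1)\beta>1$.
\item[(b)] For every $\delta>0$, problem \eqref{WD} can be approximated within $\varphi+\delta$ in polynomial time. It suffices to solve the convex problem
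\begin{equation}\label{eq:Ftrace}
\min_{B\succeq0\text{ on }V,\ w\in V}\ \LL(B,w)+\lambda_1\tr B+\frac{\lambda_1}{t^2}\|w\|_B^2
\end{equation}
for polynomially many values of $t$, and keep the best lifted solution.
\end{enumerate}
\end{thm}

\begin{rmk}
The trade-off in (a) is also available for any fixed number $K$ of users. Let $(A_0,(u_k))\in\MM_1(T,R)$ fit, and let $\Gamma_0$ be the Gram matrix of the $u_k$. A grid of $(K/\delta)^{O(K^2)}$ matrices contains some $\Gamma\succ\beta\Gamma_0$ with diagonal at most $(1+\delta)\beta R$. Fix ideal points in $V^\perp$ with Gram matrix $\Gamma$. The linear map $J$ that fixes $V$ and sends these points to the $u_k$ has $\|J\|^2\le1+1/\beta$. So $J^*A_0J$ fits with trace at most $(1+1/\beta)T$, and the search for $A$ is convex. Theorem \ref{thm:many} therefore needs an unbounded number of users.
\end{rmk}

For $p>1$ a flat spectrum is cheap, and the obstruction in Theorem \ref{thm:trace} weakens. Algorithm \ref{alg} exploits this. It guesses part of the ideal point and places the rest along $\omega$. If the guess fails, the dual solution identifies a bounded number of directions in which to refine it. We rescale so that $T=R=1$, which turns the target margin into $\gamma=1/(TR)$. We write $X_+$ for the positive part of a symmetric matrix $X$.

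\begin{algorithm}[h]
\caption{\textsc{Search}$(W)$, started at $W=\{0\}$ and cut off at depth $\lfloor4/\delta^3\rfloor+1$}
\label{alg}
\begin{algorithmic}[1]
\FOR{each $v$ in a $\delta^2/8$-net contained in the unit ball of the subspace $W\subseteq V$}
\STATE Put $t=(1+\delta-\|v\|^2)^{1/2}$ and $u=v+t\omega$. Write $\Delta_i(A,u)=\tr(AM_i)$ with $M_i$ symmetric on $V\oplus\R\omega$.
\STATE Solve the dual pair of convex programs
\[
\nu=\max_{A\succeq0,\ \|A\|_p\le1}\ \min_i\tr(AM_i)=\min_{y\ge0,\ \sum y_i=1}\Big\|\Big(\sum_iy_iM_i\Big)_+\Big\|_q .
\]
\STATE If $\nu\ge\gamma/(1+\delta)^2$, output $((1+\delta)^2A,u)$ and stop.
\STATE Otherwise, if $\nu>0$, put $\Lambda=(\sum_iy_iM_i)_+/\nu$. Let $Y$ be spanned by the eigenvectors of $P\Lambda|_V$ with eigenvalue at least $\delta^2/4$, and call \textsc{Search}$(W+Y)$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{thm}\label{thm:scheme}
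Let $1<p<\infty$ and $0<\delta<1$, and suppose a one-user model in $\MM_p(T,R)$ fits. Algorithm \ref{alg} followed by one lifting finds a fitting model in $\MM_p((1+\delta)^3T,R)$. It solves at most $\exp(O(\delta^{-O_p(1)}))$ convex programs, a number independent of the data.
\end{thm}

\section{Related Works}
\label{sec:related}

\paragraph{Representer Theorems}
Argyriou, Micchelli and Pontil \cite{AMP} and Dinuzzo and Sch\"olkopf \cite{DS} characterize the regularizers whose minimizers lie in the span of the data, for losses that depend on linear measurements. Without ideal points, Mahalanobis learning was kernelized in \cite{CKTK}. Tatli et al.\ \cite{TCM} treat trace and Frobenius bounds in that setting, where the finite problem is convex. The source of our question is \cite{Mor}.

\paragraph{Ideal Point Models}
Xu and Davenport \cite{XD} give a convex estimator and an alternating refinement. The closest formulation to ours is that of Canal et al.\ \cite{CMVN}. They pose empirical risk minimization over $\MM_2(T,R)$ in $\R^d$, with a further bound on the size of the margins. They note that it is nonconvex and analyze a relaxation that bounds $\|Au_k\|$. Theorem \ref{thm:span} shows that the unrelaxed problem is NP-hard already for one user. We know of no earlier hardness result or approximation ratio for these norm-constrained problems.

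\paragraph{Hardness of Approximation}
The use of two-prover games for quadratic programming goes back to \cite{FL,BR}, and Brieden \cite{Bri} ruled out constant factors for norm maximization over polytopes. Lemma \ref{lem:cone} is a variant of these results with a strictly feasible sign vector in the Yes case. Hadamard encodings of labels appear in \cite{ABSS}, and multiplying pairs of linear inequalities is the idea behind \cite{LS}. Guruswami, Ren and Tang \cite{GRT} prove hardness for a promise problem about rank-one matrices over finite fields, whereas our thresholds need control of real eigenvalues. On the algorithmic side, Proposition \ref{prop:op} uses a Halmos dilation \cite{Hal}, and the progress measure of Algorithm \ref{alg} is an energy increment in the style of \cite{FK}.

\section{Conclusion}
\label{sec:con}

The learned norm $\|u\|_A$ is an exact substitute for the classical norm under an operator norm bound. Under a trace bound it is the best substitute that can be optimized efficiently, unless $\mathrm P=\mathrm{NP}$. For the Schatten norms in between, one user can be handled to any fixed accuracy, but many users cannot be handled within any constant.

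Our lower bounds are worst-case statements about optimization. They use inputs of growing dimension and polynomially large $T$, and they do not prevent good prediction from a larger class such as \eqref{C}. We leave open the Gaussian kernel in fixed dimension, and the growth of the best ratio with the number of users.

\appendix
\section{Proofs of Main Results}
\label{app:proofs}

\subsection{Restriction and Lifting}

\begin{proof}[Proof of Lemma \ref{lem:restrict}]
Put $L=A^{1/2}$. Choose $w\in V$ so that $Lw$ is the orthogonal projection of $Lu$ onto the finite-dimensional space $LV$. For $x\in V$,
\[
\|x-u\|_A^2=\|x-w\|_B^2+\|Lu-Lw\|^2 ,
\]
and the last term cancels in every margin. Also $\|w\|_B=\|Lw\|\le\|Lu\|$. Finally, compression does not increase Schatten norms, and $\|A\|_\infty\le\|A\|_p$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:lift}]
Define $J:E\oplus\R\omega\to E$ by $J(x+s\omega)=x+s(1-\theta)w/t$, and put $A=J^*BJ$. For $x\in E$ we have $J(x-u)=x-w$, so the margins agree. The nonzero eigenvalues of $A$ are those of
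\[
B^{1/2}JJ^*B^{1/2}=B+\frac{(1-\theta)^2}{t^2}\,(B^{1/2}w)\otimes(B^{1/2}w).
\]
The triangle inequality gives the bound.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:op}]
One inclusion is Lemma \ref{lem:restrict}, applied to each user. For the other, let $(B,(w_k))$ be feasible for \eqref{C}, and take a copy $V'$ of $V$ inside $V^\perp$. Define $Z:V\to V\oplus V'$ by $Zx=(B^{1/2}x,(TI-B)^{1/2}x)$, so that $Z^*Z=TI$. Put $A=ZZ^*$ and $u_k=ZB^{1/2}w_k/T$. Then $\|A\|_\infty=T$ and $\|u_k\|^2=\|w_k\|_B^2/T\le R$. The margins agree because $Z^*(x-u_k)=B^{1/2}(x-w_k)$ for $x\in V$.
\end{proof}

\subsection{The Cone Problem}

\begin{proof}[Proof of Lemma \ref{lem:cone}]
Take an instance from Theorem \ref{thm:lc} with $\delta=\eps^2/18$. Add labels that satisfy no constraint until the alphabet size $r$ is a power of two. Let $Q\in\{\pm1\}^{r\times r}$ be a Hadamard matrix, so $Q^\top Q=rI$. Let $d-1$ be $r$ times the number of vertices. By taking disjoint copies we may assume $d\ge2/\eps^2$.

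Write each $y\in\R^d$ uniquely as $y=(y_1,(Q\mu_v)_v)$, with one vector $\mu_v\in\R^r$ per vertex. Put $\eta=\min\{\delta,1/(2r)\}$. For an edge $vw$, taken in either direction, write $a\sim b$ if the labels $a$ at $v$ and $b$ at $w$ satisfy it. Impose, for all coordinates, vertices, labels and directed edges,
\begin{gather*}
2y_1\pm y_i\ge0,\qquad \mu_v(a)\ge-\eta y_1,\qquad \sum_a\mu_v(a)\le\tfrac32y_1,\\
\mu_v(a)\le\eta y_1+\sum_{b:\,a\sim b}\mu_w(b).
\end{gather*}
Clearing denominators in the last three families gives the integer vectors $g_j$.

Suppose a labeling satisfies every edge. Let $y_1=1$, and let $\mu_v$ be the indicator of the label of $v$. Then $y\in\{\pm1\}^d$ satisfies every inequality strictly, so by integrality $\inn{g_j,y}\ge1$.

Suppose no labeling satisfies more than a fraction $\delta$ of the edges, and let $y$ satisfy the inequalities. The first family gives $y_1\ge0$, and $y=0$ if $y_1=0$. So we may assume $y_1=1$. Put $\bar\mu_v(a)=\mu_v(a)+\eta$. Then
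\[
\bar\mu_v\ge0,\qquad\sum_a\bar\mu_v(a)\le2,\qquad\bar\mu_v(a)\le2\eta+\sum_{b:\,a\sim b}\bar\mu_w(b).
\]
Label the vertices independently, giving $v$ the label $a$ with probability at least $\bar\mu_v(a)/2$. Multiplying the last inequality by $\bar\mu_v(a)$ and summing over $a$ gives
\[
\|\bar\mu_v\|^2\le4\eta+4\Pr[vw\text{ is satisfied}].
\]
The graph is biregular, so averaging over edges shows that the mean of $\|\bar\mu_v\|^2$ on each side is at most $4\eta+4\delta$. Since $\mu_v(a)^2\le\bar\mu_v(a)^2+\eta^2$, the mean of $\|\mu_v\|^2$ over all vertices is at most $4\eta+4\delta+r\eta^2\le9\delta$. Therefore
\[
\|y\|^2=1+r\sum_v\|\mu_v\|^2\le1+9\delta d\le\eps^2d .
\]

It remains to prove \eqref{eq:flat}. By hypothesis each $y=Bg_l$ satisfies all the inequalities. Hence
\[
\|B(2e_1\pm e_i)\|\le\eps\sqrt d\,(2B_{11}\pm B_{1i}).
\]
The vector $Be_i$ is half the difference of the two vectors on the left, so $\|Be_i\|\le2\eps\sqrt d\,B_{11}$. Thus $\lambda_1(B)\le\|B\|_2\le2\eps dB_{11}$. Finally, $0\le(2e_1+e_i)^\top B(2e_1-e_i)=4B_{11}-B_{ii}$ bounds the trace.
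\end{proof}

\subsection{Ideal Points in the Span}

Suppose items are indexed by points $x\in\R^d$. For $a,b\in\R^d$, the \emph{mirror pair} of $(a,b)$ consists of two comparisons:
\[
\tfrac{a-b}2\text{ is preferred to }\tfrac{a+b}2,\qquad\qquad -\tfrac{a-b}2\text{ is preferred to }-\tfrac{a+b}2 .
\]
If the squared distance from item $x$ to the ideal point is $\|f+Gx\|^2$, with $G$ linear, then the two margins are
\begin{equation}\label{eq:mirror}
\inn{Ga,Gb}\pm2\inn{f,Gb}.
\end{equation}
Their average does not depend on $f$.

\begin{proof}[Proof of Theorem \ref{thm:span}]
Apply Lemma \ref{lem:cone} with $\eps^2<1/(4\beta)$. Let the item with index $x$ be $e_1+x$. Take the mirror pairs of $(g_j,e_1)$ for all $j$, and one more comparison in which the item $e_1$ is preferred to the item $0$. These items span $\R^d$. Formula \eqref{eq:mirror} applies with $G=A^{1/2}$ and $f=A^{1/2}(e_1-u)$. The extra comparison has margin $2\inn{Ae_1,u}-A_{11}$.

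In the Yes case take $A=\xi\xi^\top$ and $u=\xi/d$. Then $f=0$, the mirror pairs have margins $\inn{g_j,\xi}\ge1$, and the extra margin is $1$.

In the No case suppose all margins are positive. By \eqref{eq:mirror}, $\inn{g_j,Ae_1}>0$ for all $j$. Hence $A_{11}>0$ and $\|Ae_1\|\le\eps\sqrt d\,A_{11}$. The extra comparison gives $A_{11}<2\eps\sqrt d\,A_{11}\|u\|$, so $\|u\|^2>1/(4\eps^2d)>\beta/d$.

For the last assertion take $\lambda=1/n$. In the Yes case, $2\xi\xi^\top+\eta I$ is positive definite and fits with the same $u$ for small $\eta>0$. The value is then at most $1/(nd)$. In the No case every model has loss at least $1/n$ or penalty above $\beta/(nd)$. Since $d\ge\beta$, the value is at least $\beta/(nd)$.
\end{proof}

\subsection{The Gaussian Construction}

Write $k_s=k(s,\cdot)$, and let $\Psi:\R^d\to\HH$ be the isometry from Appendix \ref{app:gauss}.

\begin{prop}\label{prop:gauss}
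Fix $p<\infty$, $C\ge1$ and $\eps$. Let $g_1,\dots,g_M$ be a list as in Lemma \ref{lem:cone}, and let $1/\kappa\ge2$ be an integer. In time polynomial in $M$, $d$ and $1/\kappa$, one can construct a one-user data set for the Gaussian kernel and a number $T_0$ with the following properties. Put
\[
T=(1+\kappa^2)T_0,\qquad R=(1+\kappa^2)^2/T_0 .
\]
\begin{enumerate}
\item[(a)] In the Yes case, some model in $\MM_p(T,R)$ fits.
\item[(b)] If $(A,u)\in\MM_p(CT,CR)$ fits, then $B=(d/T_0)\Psi^*A\Psi$ satisfies
\[
g_j^\top Bg_l\ge0\ \text{ for all }j,l,\qquad B_{ii}\ge1-\kappa\ \text{ for all }i,\qquad\|u\|_A^2\ge1+\tfrac12\kappa^2B_{11}.
\]
In particular, $B_{11}\le4C^2/\kappa^2$.
\end{enumerate}
\end{prop}

\begin{proof}
\emph{Construction.} Let $1/\tau$ be a large integer, and put $T_0=d/\tau^2$ and $n_0=\tau^{-4\lceil p\rceil}$. The \emph{near item} with index $x$ is $k_{\tau x}$. The \emph{far items} are $k_{3je_1}$ for $n_0<j\le2n_0$. The data consist of
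\begin{itemize}
\item the mirror pairs, on near items, of all $(g_j,g_l)$ and all $(e_i,e_i)$;
\item comparisons in which each of the two near items $\pm\kappa e_1$ is preferred to each far item.
\end{itemize}
Below, $O^*(\tau)$ denotes a scalar or vector of size at most $\tau$ times a polynomial in $d$. The polynomial may depend on $p,C,\eps$, but not on $\tau$, $\kappa$ or the model. We choose $1/\tau$, polynomial in $d$ and $1/\kappa$, so that every such term that occurs is at most $\kappa^2/4$. All indices $x$ in use have norm $O(\sqrt d)$. Note also that $T\le2T_0$ and $TR\le2$.

\emph{Part (a).} Put $c_0=1+\kappa^2$ and $h=c_0k_0+\tau^{-1}\Psi\xi$. Then
\[
\|h\|^2=c_0^2+T_0,\qquad h(s)=\big(c_0+\inn{\xi,s}/\tau\big)e^{-\|s\|^2/2}.
\]
Take $A=\zeta\,h\otimes h$ with $\zeta=T/\|h\|^2=1+\kappa^2-O^*(\tau)$, and $u=c_0h/\|h\|^2$. This model lies in $\MM_p(T,R)$, and $\|k_s-u\|_A^2=\zeta(h(s)-c_0)^2$.

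At near items $h(\tau x)=c_0+\inn{\xi,x}+O^*(\tau)$, and at far items $h=O^*(\tau)$. By \eqref{eq:mirror}, the mirror pair of $(a,b)$ has margins $(1+\kappa^2)\inn{\xi,a}\inn{\xi,b}+O^*(\tau)$. The remaining margins are $(1+\kappa^2)(c_0^2-\kappa^2)+O^*(\tau)$. All of these are at least $1$.

\emph{Part (b).} Put
\[
L=A^{1/2},\qquad c=Lu,\qquad f=Lk_0-c,\qquad G=\tau L\Psi .
\]
Then $B=G^*G$, $\|L\|^2\le2Cd/\tau^2$, $\|G\|^2\le2Cd$ and $\|c\|^2=\|u\|_A^2\le2C^2$. By \eqref{eq:taylor}, every near item satisfies
\begin{equation}\label{eq:affine}
L(k_{\tau x}-u)=f+Gx+O^*(\tau).
\end{equation}

The Gram matrix of the far items has row sums at most $1+2\sum_{j\ge1}e^{-9j^2/2}<2$. Hence $S=\sum_jk_{3je_1}\otimes k_{3je_1}$ has rank at most $n_0$ and operator norm at most $2$. By H\"older's inequality,
\[
\frac1{n_0}\sum_j\|Lk_{3je_1}\|^2=\frac{\tr(AS)}{n_0}\le2\|A\|_p\,n_0^{-1/p}\le4Cd\tau^2 .
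\]
So some far item $z$ has $Lz=O^*(\tau)$, and thus $\|z-u\|_A^2=\|c\|^2+O^*(\tau)$. Its two comparisons and \eqref{eq:affine} give $\|f\pm\kappa Ge_1\|^2\le\|c\|^2-1+O^*(\tau)$. Averaging over the sign,
\begin{equation}\label{eq:anchor}
\|f\|^2+\kappa^2B_{11}\le\|c\|^2-1+O^*(\tau).
\end{equation}

In particular $\|f\|\le\|c\|$, so the vectors $f+Gx$ are bounded by a polynomial in $d$ that does not depend on $\tau$. We may therefore square \eqref{eq:affine} to obtain $\|k_{\tau x}-u\|_A^2=\|f+Gx\|^2+O^*(\tau)$. By \eqref{eq:mirror}, each mirror pair gives $a^\top Bb\ge1-O^*(\tau)$. This proves the first two claims. Since $B_{11}\ge1/2$, the error in \eqref{eq:anchor} is at most $\kappa^2B_{11}/2$, which proves the third. The bound on $B_{11}$ follows from $\|u\|_A^2\le2C^2$.
\end{proof}

Because $\Psi$ is an isometry, the min-max principle and part (b) give
\begin{equation}\label{eq:eigs}
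\lambda_j(A)\ge\frac{T_0}d\,\lambda_j(B)\quad(j\le d),\qquad\qquad\lambda_1(A)\ge\frac{\|u\|_A^2}{\|u\|^2}\ge\frac1{\|u\|^2}.
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:trace}]
Fix an integer $C\ge\max\{\alpha,\beta,16\}$ (for part (b), $C=16$) and a small constant $\kappa$. Apply Proposition \ref{prop:gauss} with $p=1$ and $\eps=\kappa^3/(8C^2)$. In the No case, let $(A,u)\in\MM_1(CT,CR)$ fit. Then $\tr B\ge(1-\kappa)d$, and $\lambda_1(B)\le\kappa d$ by \eqref{eq:flat}. Use the second bound in \eqref{eq:eigs} for $\lambda_1(A)$ and the first for the other eigenvalues. This gives
\begin{equation}\label{eq:key}
\tr A\ \ge\ \frac1{\|u\|^2}+(1-2\kappa)T_0 .
\end{equation}

(a) If the model lies in $\MM_1(\alpha T,\beta R)$, then dividing \eqref{eq:key} by $T_0$ gives
\[
\alpha(1+\kappa^2)\ge\frac1{\beta(1+\kappa^2)^2}+1-2\kappa .
\]
When $\alpha<1+1/\beta$, this is false for small enough $\kappa$. So no such model fits in the No case, while a model in $\MM_1(T,R)$ fits in the Yes case.

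(b) Let $\rho\in[\frac12,1]$ be rational. Put $\lambda=\kappa/(4n)$, $\lambda_1=\lambda/T_0$ and $\lambda_2=\lambda\rho^2T_0$. In the Yes case, the value of \eqref{WD} is at most $\lambda(1+\kappa^2)^2(1+\rho^2)$.

In the No case, consider a model $(A,u)$ with objective at most $4\lambda$. Each of its margins is at least $1-4n\lambda=1-\kappa$. So $(A/(1-\kappa),u)$ fits, and it lies in $\MM_1(8T_0,16/T_0)\subseteq\MM_1(CT,CR)$. Put $x=T_0\|u\|^2$ and apply \eqref{eq:key} to this rescaled model. The objective of $(A,u)$ is then at least
\[
(1-\kappa)\lambda\Big(1-2\kappa+\frac1x+\rho^2x\Big)\ge(1-\kappa)\lambda(1-2\kappa+2\rho).
\]
Models with objective above $4\lambda$ also satisfy the final bound. As $\kappa\to0$, the ratio between the two cases tends to $(1+2\rho)/(1+\rho^2)$. This tends to $\varphi$ as $\rho\to1/\varphi$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:nofptas}]
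Apply Proposition \ref{prop:gauss} with $C=2$, $\eps=1/80$ and $\kappa\le1/4$. In the No case, suppose a model in $\MM_p((1+\kappa^2)T,R)$ fits. Then $\|u\|_A^2\le(1+\kappa^2)^4\le1+5\kappa^2$, so $B_{11}\le10$. By \eqref{eq:flat}, $\lambda_1(B)\le d/4$. Since $\tr B\ge3d/4$, it follows that $\lambda_2(B)\ge1/2$. Now \eqref{eq:eigs} gives
\[
(1+\kappa^2)^{2p}\ \ge\ \|A\|_p^p/T_0^p\ \ge\ (1+\kappa^2)^{-2p}+(2d)^{-p}.
\]
This is false once $\kappa^2\le c_pd^{-p}$, for a suitable constant $c_p>0$. Hence $\Gap_p(1+\kappa^2,1)$ decides the problem in Lemma \ref{lem:cone}, with $1/\kappa$ polynomial in $d$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:many}]
Use the construction and notation of Proposition \ref{prop:gauss}, with $\kappa=1/2$, $C=\max\{\alpha,4\beta\}$ and $\eps^{1/p}<1/(6400C^4)$. Keep the original user and add users $1,\dots,d$. User $i$ prefers the near item $e_i$ to the near item $0$. The norm bounds of the instance are $(T,4R)$.

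In the Yes case put $u_i=(c_0+\xi_i)h/\|h\|^2$. Then $\|u_i\|^2\le4R$, and the new margins are $1+\kappa^2+O^*(\tau)\ge1$.

In the No case suppose a model in $\MM_p(CT,CR)$ fits. We have $\|Lu_i\|\le\sqrt2C$, and $\|Lk_0\|\le\|f\|+\|c\|\le3C$ by \eqref{eq:anchor}. By \eqref{eq:taylor}, the comparison of user $i$ gives
\[
2\inn{Ge_i,Lu_i-Lk_0}\ge1+B_{ii}-O^*(\tau)\ge1 .
\]
We sum over $i$ and bound the two terms. By the Cauchy--Schwarz and H\"older inequalities,
\[
\sum_i\inn{LGe_i,u_i}\le\tr(AGG^*)^{1/2}(dCR)^{1/2}\le\sqrt2\,C\sqrt{d\|B\|_q}.
\]
Also $|\inn{G\sum_ie_i,Lk_0}|\le3C\sqrt{d\|B\|_q}$. Hence $d/2\le5C\sqrt{d\|B\|_q}$, that is, $\|B\|_q\ge d/(100C^2)$. On the other hand, \eqref{eq:flat} and $B_{11}\le16C^2$ give
\[
\|B\|_q\le\lambda_1(B)^{1/p}(\tr B)^{1/q}\le4\eps^{1/p}dB_{11}\le64C^2\eps^{1/p}d .
\]
This contradicts the choice of $\eps$.
\end{proof}

\subsection{The Algorithms}

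We describe the algorithms in exact arithmetic. Rounding is treated in Appendix \ref{app:num}.

\begin{proof}[Proof of Theorem \ref{thm:upper}]
(a) By Lemma \ref{lem:restrict}, program \eqref{C} has value at least $1$. Lift its solution with $\theta=0$ and $t^2=\beta R$. The result fits, and it has $\|u\|^2=\beta R$ and $\tr A\le T+TR/(\beta R)$.

(b) Let $(A_0,u_0)$ be any model, with loss $\LL_0$, trace $T$ and $\|u_0\|^2=R$. By Lemma \ref{lem:restrict}, the value of \eqref{eq:Ftrace} is at most $\LL_0+\lambda_1T(1+R/t^2)$. Lifting its solution with $\theta=0$ gives a model whose objective in \eqref{WD} is at most
\[
\LL_0+\lambda_1T(1+R/t^2)+\lambda_2t^2 .
\]
Since $1+1/\varphi=\varphi$, for $t^2\ge\varphi R$ this is at most
\begin{equation}\label{eq:gold}
\varphi\,(\LL_0+\lambda_1T+\lambda_2R)+\lambda_2(t^2-\varphi R).
\end{equation}

It remains to choose the values of $t$. The zero model has objective $1$, so we may assume $R\le1/\lambda_2$. A model with loss at most $1/2$ has some margin at least $1/2$. Therefore the optimum is at least
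\[
\sigma=\tfrac12\min\Big\{1,\ \lambda_1\big(\max_i\|x_i\|+\lambda_2^{-1/2}\big)^{-2}\Big\}.
\]
Assume $\delta<1$, and let $t^2$ run through a geometric sequence of ratio $1+\delta/2$, from $\delta\sigma/\lambda_2$ until it exceeds $\varphi/\lambda_2$. This sequence has polynomial length. For its first term with $t^2\ge\varphi R$, the last summand in \eqref{eq:gold} is at most $\delta\max\{\sigma,\lambda_2R\}$. This gives the ratio $\varphi+\delta$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:scheme}]
Rescale so that $T=R=1$, and let $(A_0,u_0)\in\MM_p(1,1)$ have all margins at least $\gamma$. The equality in line 3 of the algorithm follows from the minimax theorem and the duality of Schatten norms. Write $P_W$ for the orthogonal projection onto $W$.

In a call \textsc{Search}$(W)$, consider a net point $v$ with $\|v-P_Wu_0\|\le\delta^2/8$. We claim that either the algorithm stops at $v$, or it makes a recursive call with
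\begin{equation}\label{eq:energy}
\|P_{W+Y}u_0\|^2\ge\|P_Wu_0\|^2+\delta^3/4 .
\end{equation}

Put $a=(u_0-v)/t$. Then $\|a\|\le1$, because
\[
\|u_0-v\|^2+\|v\|^2=\|u_0\|^2+2\inn{v,v-P_Wu_0}\le1+\delta .
\]
Define $J:V\oplus\R\omega\to\HH$ by $J(x+s\omega)=x+sa$. Since $J(x-u)=x-u_0$ for $x\in V$, we have $\tr(J^*A_0JM_i)\ge\gamma$ for all $i$. Averaging with the weights $y_i$ shows that $\nu>0$ and
\[
\gamma/\nu\le\tr(J^*A_0J\Lambda)=\|A_0^{1/2}J\Lambda^{1/2}\|_2^2 .
\]
Split $J=J_0+J_1$, where $J_1(x+s\omega)=\inn{x,a}a$. The map $J_0$ is a contraction, since
\[
J_0J_0^*=(I-a\otimes a)P(I-a\otimes a)+a\otimes a\preceq I-(1-\|a\|^2)\,a\otimes a\preceq I .
\]
As $\|\Lambda\|_q=1$, H\"older's inequality gives $\|A_0^{1/2}J_0\Lambda^{1/2}\|_2\le1$. The rank-one term has norm $\|A_0^{1/2}a\|\,\|\Lambda^{1/2}Pa\|$, and $\|A_0^{1/2}a\|\le1$. Therefore
\[
\sqrt{\gamma/\nu}\le1+\inn{Pa,\Lambda Pa}^{1/2}.
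\]

If the algorithm does not stop, it follows that $\inn{Pa,\Lambda Pa}>\delta^2$. The eigenvalues of $P\Lambda|_V$ are at most $1$, and those outside $Y$ are below $\delta^2/4$. Hence $\|P_Ya\|\ge3\delta/4$. Using $t\ge\sqrt\delta$,
\[
\|P_Y(u_0-P_Wu_0)\|\ge\tfrac34\delta^{3/2}-\tfrac18\delta^2\ge\tfrac12\delta^{3/2}.
\]
Since $\|P_{W+Y}u_0\|^2-\|P_Wu_0\|^2=\|P_{W+Y}(u_0-P_Wu_0)\|^2$, this proves \eqref{eq:energy}.

As $\|u_0\|\le1$, the increase \eqref{eq:energy} can occur at most $4/\delta^3$ times along a branch. So the algorithm outputs a model. Each step adds $\dim Y\le(4/\delta^2)^q$ dimensions to $W$, and each net has $(O(1)/\delta^2)^{\dim W}$ points. This bounds the number of programs.

The output has margins at least $\gamma$ and lies in $\MM_p(T',1+\delta)$, where $T'=(1+\delta)^2$. Apply Lemma \ref{lem:lift} with a new unit vector, $\theta=1/(1+\delta)$ and $t^2=1-\theta$. The new ideal point has squared norm at most $\theta^2(1+\delta)+1-\theta=1$. The new operator has norm at most $T'+(1-\theta)(1+\delta)T'=(1+\delta)^3$.
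\end{proof}

\section{Background}
\label{app:back}

\subsection{Label Cover}

The following is a consequence of the PCP theorem \cite{ALM} and parallel repetition \cite{Raz}. The biregular form is obtained by starting from the regular formulas of \cite{Fei}.

\begin{thm}\label{thm:lc}
For every $\delta>0$ there is an integer $r$ for which the following problem is NP-hard. The input is a biregular bipartite graph with a set of allowed label pairs in $[r]\times[r]$ for each edge. The task is to distinguish instances in which some labeling of the vertices satisfies every edge from instances in which no labeling satisfies more than a fraction $\delta$ of the edges.
\end{thm}

\subsection{The Gaussian RKHS}
\label{app:gauss}

Expanding $e^{\inn{s,s'}}$ shows that the functions $s^\mathbf{j}e^{-\|s\|^2/2}/\sqrt{\mathbf j!}$, over multi-indices $\mathbf j$, form an orthonormal basis of the Gaussian RKHS \cite{SHS}. Hence $(\Psi x)(s)=\inn{x,s}e^{-\|s\|^2/2}$ defines an isometry $\Psi:\R^d\to\HH$ whose range is orthogonal to $k_0$. The reproducing property and $e^{-x}\ge1-x$ give
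\begin{equation}\label{eq:taylor}
\|k_s-k_0-\Psi s\|^2=2+\|s\|^2-2(1+\|s\|^2)e^{-\|s\|^2/2}\le\|s\|^4 .
\end{equation}

\subsection{Numerical Precision}
\label{app:num}

Each program in Section \ref{sec:alg} optimizes a Lipschitz convex or concave function over a convex set with explicit inner and outer radii. For \eqref{eq:Ftrace}, use the Schur complement form and restrict the penalty to be at most $1$. The ellipsoid method solves such a program to additive error $2^{-N}$ in time polynomial in $N$ and the input size \cite{GLS}. Coordinates for the items and spectral decompositions can be computed with equally small residual error.

For polynomially large $N$, these errors change the margins of a norm-bounded model by an exponentially small amount. Multiplying $A$ by a factor exponentially close to $1$ repairs this. The factor is absorbed by the strict inequality in Theorem \ref{thm:upper}(a), and by running the other algorithms with a slightly smaller $\delta$. The proof of \eqref{eq:energy} applies to any feasible $y$ whose dual value is below $\gamma/(1+\delta)^2$, and its bound on $\|P_Ya\|$ has room for rounding.

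\end{document}
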